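\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\calE}{{\cal E}}
\newcommand{\calP}{{\cal P}}
\allowdisplaybreaks

\begin{document}
\title{On the Cost of Phrase Boundaries in Empirical Cumulant Generating
Functions of Code Lengths with Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav introduced a complexity measure for the compression of an individual
sequence with side information, where the cost is the empirical cumulant
generating function (CGF) of the code lengths of the phrases. He proved that
it is a lower bound for finite--state encoders, and stated that a conditional
Lempel--Ziv (LZ) algorithm attains it under joint incremental parsing. We show
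that this statement fails for some pairs of sequences, and we find the exact
worst--case excess. Let $\lambda>0$ be the CGF parameter, and let
$\alpha,\beta\ge2$ be the sizes of the source and side--information alphabets.
Over all encoders that withhold $O(n^\gamma\log n)$ bits of information at time
$n$, where $0\le\gamma<1$, the asymptotic minimax excess is
$$\min\left\{\frac{\lambda}{1+2\lambda}\log\beta,\ (1-\gamma)\log(\alpha\beta)\right\}$$
bits per symbol. The lower bound allows unlimited memory and advance knowledge
of the side information. The upper bound is attained, for all $\lambda$ at
once, by a new variant of the conditional LZ algorithm, whereas the usual
variant is strictly suboptimal. We also give a corrected complexity measure.
It is achievable for every pair, and it is a lower bound for finite--state
encoders that remain lossless when the input length is not disclosed. Finally,
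for $\gamma\le1/2$, a positive excess occurs almost surely for a stationary
ergodic pair, along a subsequence of lengths.

\medskip\noindent
{\bf Index Terms} Individual sequences, side information, cumulant generating
function, conditional Lempel--Ziv algorithm, minimax redundancy.
\end{abstract}

\section{Introduction}

In the individual--sequence theory of Ziv and Lempel \cite{ZL78}, a complexity
measure is justified by two results: no finite--state (FS) encoder does
essentially better, and one universal algorithm does essentially as well. Both
results are known also when the encoder and the decoder share a
side--information sequence \cite{Ziv85}, \cite{Merhav00}, \cite{UK03}. The two
sequences are parsed jointly, and a phrase is charged the logarithm of the
number of phrases with the same side--information part. The decoder must also
be told where each phrase ends, but on the average this costs a vanishing
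number of bits per symbol.

Merhav \cite{Merhav16} replaced the average code length by an empirical
version of Campbell's exponential criterion \cite{Campbell65}, the cumulant
generating function (CGF) of the code lengths. In the variable--to--variable
(V--V) form of this criterion, the average is taken over phrases. Without side
information, he showed that the ordinary Lempel--Ziv (LZ) complexity is both a
lower bound and achievable. With side information, he obtained a new measure
as a lower bound, and argued that it is achieved by running a separate LZ
algorithm for each side--information phrase \cite[Section 3, eqs.\
(27)--(29)]{Merhav16}.

That argument makes no charge for the phrase boundaries. Under an exponential
criterion, however, a small fraction of long phrases can dominate the cost,
and so one must ask whether the boundaries can be conveyed cheaply in some
other way. We show that in general they cannot. For example, let the alphabets
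be binary and the CGF parameter equal to one. For every encoder that can be
decoded phrase by phrase, there is then a pair of sequences on which the
measure of \cite{Merhav16} tends to zero, while the encoder pays asymptotically
at least $1/3$ bit per symbol. The constant $1/3$ is the best possible. We
find the exact loss for all alphabets, all positive parameters and all values
of the measure and of the joint LZ complexity, and we find how much of it can
be removed by postponing output. The lower bounds of \cite{Merhav16}, and its
results without side information, are not affected.

To our knowledge, this question has not been treated before. Later work on LZ
coding with side information, such as \cite{IV17} and \cite{GK20}, concerns the
total code length, to which the boundaries contribute nothing at first order.
The Kraft inequalities of \cite{Merhav26} sharpen the vanishing terms of FS
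converses, whereas the loss found here is in the leading term.

Several of our tools are borrowed. Prescribing an incremental parsing by
listing its phrases goes back to \cite{ZL78} (see also \cite{LP18}), and
counting permutations of phrases is familiar from \cite{Ziv85} and
\cite{Seroussi06}. Our algorithm uses an on--line form of the heavy--path
decomposition of a tree \cite{ST83}. Inserting rare blocks at widely separated
scales is a standard way to build ergodic counterexamples, see, e.g.,
\cite{Shields96}.

The outline is as follows. Section 2 defines the problem, proves the main
lower bound (Subsection 2.1), and presents the corrected measure and the
matching algorithm (Subsection 2.2). Section 3 treats stationary ergodic
pairs, and Section 4 concludes.

\section{Problem Formulation and Main Results}

Let $\bx=(x_1,x_2,\ldots)$ be a source sequence over $\{0,\ldots,\alpha-1\}$ and
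$\bu=(u_1,u_2,\ldots)$ a side--information sequence over
$\{0,\ldots,\beta-1\}$, where $\alpha,\beta\ge2$. We write $x^n$ for
$(x_1,\ldots,x_n)$, $|v|$ for the length of a string $v$, $v\preceq v'$ if $v$ is
a prefix of $v'$ (possibly $v=v'$), and $[w]^k$ for $k$ repetitions of a word
$w$. Logarithms are binary. We fix $\lambda>0$ and put
\begin{equation}
\kappa=\frac{\lambda}{1+2\lambda},\qquad \epsilon_n=\frac{\log\log n}{\log n}.
\end{equation}

The joint incremental parsing cuts $(x_1,u_1),(x_2,u_2),\ldots$ at times
$0=n_0<n_1<\cdots$, ending each phrase as soon as it differs from all earlier
phrases. Deleting the last symbol of phrase $i$ leaves its {\it parent},
which is either empty or an earlier phrase $\pi(i)$. Each phrase has an
$x$--part and a $u$--part, and $v_i$ denotes the $u$--part of phrase $i$. Let $c$
be the number of phrases completed by time $n$, and let $c_v$ be the number of
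these with $v_i=v$.\footnote{In \cite{Merhav16} a last incomplete phrase is
counted too. This makes no difference to the asymptotic results below.}

An {\it encoder} $E$ emits at time $t$ a binary word $y_t$, possibly empty,
which may be any (measurable) function of $x^t$ and of the entire sequence
$\bu$. Let $L_i$ be the number of bits emitted at times $n_{i-1}+1,\ldots,n_i$.
With the normalization
\begin{equation}
\Lambda(\Sigma)=\frac{c}{n\lambda}\log\frac{\Sigma}{c},
\end{equation}
the V--V empirical CGF, the measure of \cite{Merhav16}, and the joint LZ
complexity are, respectively,
\begin{equation}
\rho_E=\Lambda\Big(\sum_{i=1}^c2^{\lambda L_i}\Big),\qquad
M=\Lambda(S)\ \mbox{ with }\ S=\sum_vc_v^{1+\lambda},\qquad
h=\frac{c\log c}{n}.
\end{equation}
Their dependence on $n$ and on the sequences is suppressed.

Some form of losslessness must be imposed. Define the {\it backlog} of $E$ by
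\begin{equation}
b_E(n)=\max_{\bu,\,y}\ \log\big|\{x^n:\ y_1y_2\cdots y_n=y\}\big|,
\end{equation}
where $y_1y_2\cdots y_n$ is the concatenated output. This is the number of bits
that the decoder may still lack at time $n$. For $0\le\gamma<1$, let
$\calE_\gamma$ be the class of encoders with $b_E(n)=O(n^\gamma\log n)$.

Already $\calE_0$ contains the encoders of interest in \cite{Merhav16}. An
$s$--state encoder operates by $y_t=f(z_t,x_t,u_t)$ and $z_{t+1}=g(z_t,x_t,u_t)$.
It is {\it information lossless} (IL) if $z_1$, $z_{n+1}$, $u^n$ and
$y_1\cdots y_n$ determine $x^n$, in which case $b_E(n)\le\log s$. An encoder
whose output at any time determines, given $\bu$, all the completed phrases
has $b_E(n)\le\log(n+1)$, because the remainder is empty or equals an earlier
phrase. It is proved in \cite{Merhav16} that $\rho_E\ge M-o(1)$ for every IL FS
encoder, and it is stated there that a phrase--by--phrase code achieves
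$\rho_E\le M+o(1)$.

The decoder sees the concatenated output, and not the time at which each bit
was emitted. This convention is needed for the converse in \cite{Merhav16}.
Indeed, if emission times were visible, one could encode a binary source by
emitting one bit when $x_t=1$ and none when $x_t=0$. With $\bu$ constant and
$\bx$ listing all binary words in order of length, this would give
$\rho_E\to\frac1\lambda\log\frac{1+2^\lambda}{2}<1$, although $M\to1$.

We record the range of $(h,M)$. Uniformly over all pairs,
\begin{equation}
\label{range}
0\le M\le h\le\log(\alpha\beta)+O(\epsilon_n),\qquad
h-M\le\log\beta+O(\epsilon_n).
\end{equation}
The first two inequalities hold because $c\le S\le c^{1+\lambda}$. For the
others, choose a phrase uniformly at random. Its length has mean at most
$n/c$, and hence entropy at most $\log(en/c)$. Bounding the entropies of the
phrase and of its $u$--part, we get
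$$\log c\le\frac nc\log(\alpha\beta)+\log\frac{en}{c},\qquad
\sum_v\frac{c_v}{c}\log\frac{c}{c_v}\le\frac nc\log\beta+\log\frac{en}{c}.$$
The first bound gives $c\log c=O(n)$, and therefore
\begin{equation}
\label{small}
\frac cn=O\Big(\frac1{\log n}\Big),\qquad \frac cn\log\frac{en}{c}=O(\epsilon_n).
\end{equation}
Since $M\ge\frac1n\sum_vc_v\log c_v$ by Jensen's inequality, (\ref{range})
follows.

We will also use the following consequence of convexity. If the phrases are
split into $k$ groups, and $S_1,\ldots,S_k$ are the values of $S$ computed within
the groups, then
\begin{equation}
\label{groups}
S_1+\cdots+S_k\le S\le k^\lambda(S_1+\cdots+S_k).
\end{equation}

\subsection{A Lower Bound on the Cost of the Phrase Boundaries}

Consider a stretch in which $\bu$ is periodic, so that it reveals almost nothing
about the boundaries. Suppose that the dictionary contains $N$ long phrases
that fit this stretch, and that a new phrase may branch off any of them at any
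of $m$ places. The measure $M$ charges about $\log N$ bits for such a new
phrase. If the $Nm$ new phrases arrive in random order, however, they carry
about $\log(Nm)$ bits each. The arrangement takes about $Nm^2$ symbols, and it
adds about $mN^{1+\lambda}$ to $S$. Setting both quantities close to $n$ gives
$m\approx n^\kappa$. This explains the constant in our main result, which is
expressed in terms of
\begin{equation}
\Delta_\gamma(h,M)=\min\{\kappa(h-M),\ (1-\gamma)h\}.
\end{equation}

\begin{theorem}
\label{lower}
Let $\lambda>0$, $0\le\gamma<1$, $0\le M_0<h_0\le\log(\alpha\beta)$ and
$h_0-M_0\le\log\beta$. There are a fixed sequence $\bu$ and a random sequence
$\bx$ such that $h\to h_0$ and $M\to M_0$ for every realization, while every
$E\in\calE_\gamma$ satisfies, with probability one,
\begin{equation}
\liminf_{n\to\infty}\rho_E\ge M_0+\Delta_\gamma(h_0,M_0).
\end{equation}
\end{theorem}

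By (\ref{range}), the theorem covers all possible limits with $M_0<h_0$. The
encoder may be designed for $\lambda$, for $\bu$ and for the law of $\bx$. Since
the conclusion holds with probability one, a single individual pair serves for
any countable family in $\calE_\gamma$, for example, all IL FS encoders together
with any given phrase--by--phrase code. On this pair the lower bound of
\cite{Merhav16} can be raised by a positive constant, and the upper bound stated
there fails.

\medskip\noindent
{\it Proof.} Put
\begin{equation}
\mu=\frac{M_0}{h_0},\qquad \delta=\min\{\kappa(1-\mu),1-\gamma\}>0,\qquad
\nu=\mu+\frac\delta\lambda,\qquad a=1-2\delta-\nu.
\end{equation}
Note that $a=1-\mu-\delta/\kappa\ge0$. The construction has stages
$\ell=1,2,\ldots$. At stage $\ell$, let
$$R=2^{h_0\ell},\qquad A=\lceil R^a2^{4\sqrt\ell}\rceil,\qquad
N=\lceil R^\nu\rceil,\qquad m=\lceil R^\delta2^{-3\sqrt\ell}\rceil,\qquad G=ANm,$$
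and let $p=\ell+1+\lceil\log A\rceil+\lceil\log N\rceil=O(\ell)$. As
$\ell\to\infty$,
\begin{equation}
\label{sizes}
G=\Theta(R^{1-\delta}2^{\sqrt\ell}),\qquad Gm=\Theta(R\,2^{-2\sqrt\ell}),\qquad
GN^\lambda=R^{1+\lambda\mu+o(1)}.
\end{equation}

{\it The sequences.} Let $h_u=\min\{h_0,\log\beta\}$ and $h_x=h_0-h_u$, so that
$h_x\le\min\{M_0,\log\alpha\}$. Choose sets $I_x,I_u$ of positive integers with
$1\notin I_x$ and
$$|I_x\cap[1,\ell]|=\frac{\ell h_x}{\log\alpha}+O(1),\qquad
|I_u\cap[1,\ell]|=\frac{\ell h_u}{\log\beta}+O(1).$$
For stage $\ell$, choose $A$ distinct binary words $w$ of length $p$, and $N$
distinct binary words $\xi$ of length $p$ that begin with $[1]^\ell0$. The stage
lists three kinds of phrases, written as ($x$--part, $u$--part), in this order.
\begin{enumerate}
\item {\it Background:} all pairs of length $\ell$ whose $x$--part vanishes
outside $I_x$ and whose $u$--part vanishes outside $I_u$, in a fixed order.
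\item {\it Spines:} all nonempty prefixes of the $AN$ pairs
$(\xi[0]^{(2m-1)p},[w]^{2m})$ that have not yet been listed, each once, in a
fixed order of nondecreasing length.
\item {\it Teeth:} the $G$ pairs $(\xi[0]^{(k-1)p-1}1,[w]^k)$, $m<k\le2m$. The words
$w$ are taken in a fixed order. For each $w$, its $Nm$ teeth are listed in a
uniformly random order, independently of everything else.
\end{enumerate}
Let $(\bx,\bu)$ be the concatenation of the list. Background $x$--parts begin
with $0$, and all others begin with $1$. A tooth identifies its stage by the
prefix $[1]^\ell0$, and its last symbol distinguishes it from the spines of that
stage. Thus the listed phrases are distinct. Each is preceded by all its
nonempty proper prefixes, so the list is exactly the incremental parsing. The
$u$--parts of the teeth of one word $w$ concatenate to a fixed power of $w$, and
so $\bu$ is not random.

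{\it The limits of $h$ and $M$.} Stage $\ell$ has $\Theta(R)$ background phrases.
It has at most $3pG$ other phrases, whose total length is at most
$6p^2Gm=o(R)$. Since $R$ grows geometrically with $\ell$, for all times $n$ in
stage $\ell$ we have $c=\Theta(R)$ and $n=(1+o(1))\ell c$. Hence $h\to h_0$, and
for every constant $\theta$,
\begin{equation}
\label{convert}
\Lambda(R^{1+\lambda\theta+o(1)})\to\theta h_0.
\end{equation}
Split the phrases into $2\ell$ groups, namely, the background and the remaining
phrases of each stage. In the background of stage $\ell$, a $u$--part is shared
by $O(2^{h_x\ell})=O(R^\mu)$ phrases, so this group contributes
$O(R^{1+\lambda\mu})$. In the other group of that stage, a $u$--part is shared by
at most $2N$ phrases, so it contributes at most $3pG(2N)^\lambda$. By
(\ref{groups}) and (\ref{sizes}), $S\le R^{1+\lambda\mu+o(1)}$. Conversely, the
teeth of a completed stage contribute $GN^\lambda$. Applying this to stage
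$\ell-1$ gives $S\ge R^{1+\lambda\mu-o(1)}$. Thus $M\to M_0$.

{\it The code lengths.} The teeth of stage $\ell$ occupy a fixed time interval
$J$, which ends at a time $n'=O(\ell R)$. Condition on the earlier stages, which
fixes the input and the output before $J$. The $((Nm)!)^A$ orders of the teeth
are equally likely, and they give different strings $x^{n'}$, since the parsing
recovers the order. For any $B$, at most $2^{B+1+b_E(n')}$ of them make the
encoder emit fewer than $B$ bits during $J$. For
$$B=A\log((Nm)!)-b_E(n')-\ell-1,$$
this event has probability at most $2^{-\ell}$. By the Borel--Cantelli lemma,
almost surely at least $B$ bits are emitted during $J$ for all large $\ell$.

Since $\gamma\le1-\delta$, we have $b_E(n')=O(\ell^2R^\gamma)=o(G)$ by
(\ref{sizes}). Consequently, $B/G\ge\log(Nm)-O(1)$, and Jensen's inequality
gives
\begin{equation}
\sum_{\mbox{\scriptsize teeth of stage }\ell}2^{\lambda L_i}\ \ge\ G\,2^{\lambda B/G}
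\ =\ \Omega\big(G(Nm)^\lambda\big)\ =\ R^{1+\lambda(\mu+\delta)+o(1)}.
\end{equation}
These terms enter $\rho_E$ at all times in stage $\ell+1$. By (\ref{convert}),
$\liminf\rho_E\ge(\mu+\delta)h_0=M_0+\Delta_\gamma(h_0,M_0)$. $\Box$

\subsection{Chains of Phrases and a Matching LZ Algorithm}

The proof suggests that phrases compete for short codewords whenever their
$u$--parts are prefixes of one sequence, even if these parts are not equal. Call
a set $C$ of phrases a {\it chain} if $v_i\preceq v_j$ or $v_j\preceq v_i$ for all
$i,j\in C$, and define
\begin{equation}
K=\Lambda(S^*),\qquad S^*=\max_{\calP}\sum_{C\in\calP}|C|^{1+\lambda},
\end{equation}
where $\calP$ ranges over the partitions of the $c$ phrases into chains. Grouping
equal $u$--parts gives one such partition, so $M\le K\le h$.

Call an FS encoder {\it strongly IL} if, for every $\bu$, the initial state, the
concatenated output and the final state determine the input string among
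strings of all positive lengths. Thus the decoder has $\bu$ but is not told the
input length. Block codes that use a prefix code with nonempty codewords for
each side--information block have this property. It is also the form of
losslessness used, without side information, in \cite[Theorem 2]{Merhav16},
where phrases of different lengths are counted together.

\begin{theorem}
\label{chain}
For every strongly IL encoder $E$ with $s$ states, and every pair $(x^n,u^n)$,
\begin{equation}
\rho_E\ge K-\frac cn\log(2es^2).
\end{equation}
\end{theorem}

\noindent
{\it Proof.} We apply the packing argument of \cite{ZL78} and \cite{Merhav16} to
a chain $C$. Its $u$--parts are prefixes of one sequence, and its $x$--parts are
distinct. Hence fewer than $s^22^{j+1}$ of its phrases have $L_i\le j$, and the
$k$--th smallest code length $L$ in $C$ satisfies $2^L\ge k/(2s^2)$. Therefore
$$\sum_{i\in C}2^{\lambda L_i}\ge\frac{|C|^{1+\lambda}}{(1+\lambda)(2s^2)^\lambda}
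\ge\frac{|C|^{1+\lambda}}{(2es^2)^\lambda}.$$
Now sum over a maximizing partition and apply $\Lambda$. $\Box$

\medskip
The maximizing partition depends on $\lambda$ and on phrases that have not yet
arrived. Nevertheless, $K$ is achieved sequentially.

\begin{theorem}
\label{upper}
For every $0\le\gamma<1$ there is an encoder $E_\gamma\in\calE_\gamma$, which uses
$\bu$ causally and does not depend on $\lambda$, such that for every $\lambda>0$
and every pair $(x^n,u^n)$,
\begin{equation}
\label{ach}
\rho_{E_\gamma}\le\min\{K,\ M+(1-\gamma)h\}+O(\epsilon_n).
\end{equation}
Moreover,
\begin{equation}
\label{compare}
K\le M+\kappa(h-M)+O(\epsilon_n),
\end{equation}
and so $\rho_{E_\gamma}\le M+\Delta_\gamma(h,M)+O(\epsilon_n)$. The implied
constants depend only on $\lambda,\alpha,\beta$. Every phrase is eventually
decodable, and under $E_0$ it is decodable as soon as its codeword arrives.
\end{theorem}

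Thus Theorem \ref{lower} is tight at every point $(h_0,M_0)$ that it covers.
Theorems \ref{chain} and \ref{upper} also give $K$ the status that $c\log c/n$ has
without side information. As usual in this theory, the achieving algorithm
does not have a bounded number of states. It never sends the length of a
phrase. Instead, it sends the binary order of magnitude of the number of
earlier $u$--parts that extend the $u$--part of the parent.

\medskip\noindent
{\it Proof.} {\it The encoder.} For a nonempty string $v$, let
$d_i(v)=|\{j<i:\ v\preceq v_j\}|$. At step $i$, the {\it rank} of a phrase $j<i$ is
$\lfloor\log d_i(v_j)\rfloor$. Positive integers $k$ are sent in the prefix code
of Elias \cite{Elias75}, using at most $\log k+2\log(1+\log k)+1$ bits. The encoder
also keeps a first--in first--out queue of bits. When phrase $i$ ends, it does
one of the following.
\begin{enumerate}
\item If the parent is empty, it sends the integer $1$.
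\item If the parent is longer than $n_{i-1}^{1-\gamma}$, it sends the integer $2$
and appends $\pi(i)$, written in $\lceil\log i\rceil$ bits, to the queue.
\item Otherwise, let $r$ be the rank of the parent, and let
$$C_i=\{j<i:\ j\mbox{ has rank }r\mbox{ and }v_j\preceq v_{\pi(i)}\},$$
ordered by length and then by index. It sends the integer $r+3$, followed by
the position of $\pi(i)$ in $C_i$.
\end{enumerate}
In all cases, it then sends the last source symbol of the phrase in
$\lceil\log\alpha\rceil$ bits, and one bit from the queue (a dummy bit if the
queue is empty).

{\it Decoding and backlog.} All fields are self--delimiting, so the decoder can
separate the codewords, follow the size of the queue and collect its bits.
Suppose that it knows the first $i-1$ phrases. In case 3, it lists those of
rank $r$ whose $u$--parts are prefixes of $(u_{n_{i-1}+1},u_{n_{i-1}+2},\ldots)$,
by length and then by index. The set $C_i$ is an initial segment of this list,
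so the position identifies the parent. In case 2, it waits for $\pi(i)$ to
leave the queue. Hence $x^n$ is determined by $\bu$, the output, the current
contents of the queue and the identity of the incomplete last phrase.

For $\gamma=0$, case 2 never occurs. For $\gamma>0$, it occurs at most
$2^{k\gamma}+1$ times with $2^k\le n_{i-1}<2^{k+1}$, and hence $O(n^\gamma)$ times
up to time $n$. The queue thus holds $O(n^\gamma\log n)$ bits, and
$E_\gamma\in\calE_\gamma$.

{\it The code lengths.} The sets $C_i$ change with time, but we claim that they
fit into a few fixed partitions. Fix an integer $0\le r\le\log c$. Among the
one--symbol extensions of a nonempty string $v$, call the first one whose count
$d_i$ reaches $2^r$, if there is any, the {\it $r$--heir} of $v$. There are no
ties, since a new phrase increases the count of at most one of these
extensions. Linking every string to its $r$--heir divides the nonempty strings
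into disjoint paths. Grouping the phrases by the path containing their
$u$--part gives a partition $\calP_r$ into chains.

Suppose that phrase $i$ is encoded in case 3 with rank $r$, and let $j\in C_i$.
Let $v'$ be a one--symbol extension of $v$, where $v_j\preceq v$ and
$v'\preceq v_{\pi(i)}$. Then
$$2^r\le d_i(v_{\pi(i)})\le d_i(v')\le d_i(v)\le d_i(v_j)<2^{r+1}.$$
Every other one--symbol extension of $v$ therefore has count below $2^r$ at step
$i$. Counts never decrease, so $v'$ is the $r$--heir of $v$. It follows that $C_i$
is contained in the chain of $\calP_r$ that contains $\pi(i)$.

All members of $C_i$ have length at most $n^{1-\gamma}$. Let $\calP_r'$ be
obtained from $\calP_r$ by deleting the longer phrases. A phrase is the parent
of at most $\alpha\beta$ phrases, and so
\begin{equation}
\sum_{i\ \mbox{\scriptsize in case 3}}|C_i|^\lambda\le
\alpha\beta\sum_{0\le r\le\log c}\ \sum_{C\in\calP_r'}|C|^{1+\lambda}.
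\end{equation}
The inner sum is at most $S^*$. By H\"older's inequality, it is also at most
$n^{(1-\gamma)\lambda}S$, because a chain of $\calP_r'$ has at most $n^{1-\gamma}$
different $u$--parts. Now $L_i\le\log|C_i|+O(\log\log n)$ in case 3, and
$L_i=O(1)$ in the other cases. Since $c\le S\le S^*$, we obtain
\begin{equation}
\sum_{i=1}^c2^{\lambda L_i}\le(\log n)^{O(1)}\min\{S^*,\ n^{(1-\gamma)\lambda}S\}.
\end{equation}
Applying $\Lambda$ and using (\ref{small}) proves (\ref{ach}).

{\it Comparison of $K$ and $M$.} Take a partition that attains $S^*$. For a chain
$C$ in it, let $n_C$ be the total length of its phrases and $S_C$ the value of
$S$ computed within $C$. At least half of these phrases have length at most
$2n_C/|C|$, and they have at most $2n_C/|C|$ different $u$--parts. By H\"older's
inequality, $(|C|/2)^{1+\lambda}\le(2n_C/|C|)^\lambda S_C$, that is,
$(|C|/2)^{1+2\lambda}\le n_C^\lambda S_C$. Raise this to the power
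$q=1-\kappa=(1+\lambda)/(1+2\lambda)$ and sum over $C$:
\begin{equation}
S^*\le2^{1+\lambda}(n^\lambda S)^q\sum_C\left[\Big(\frac{n_C}{n}\Big)^{\frac{\lambda}{1+\lambda}}
\Big(\frac{S_C}{S}\Big)^{\frac1{1+\lambda}}\right]^{q(1+\lambda)}
\le2^{1+\lambda}(n^\lambda S)^q.
\end{equation}
The last step holds because $q(1+\lambda)\ge1$, and because the bracketed terms
sum to at most one, by H\"older's inequality and (\ref{groups}). Finally,
$\frac{c}{n\lambda}\log S=M+h/\lambda$ and $\frac cn\log n=h+O(\epsilon_n)$, so
$$K\le qh+q\Big(M+\frac h\lambda\Big)-\frac h\lambda+O(\epsilon_n)
=(1-\kappa)M+\kappa h+O(\epsilon_n),$$
which is (\ref{compare}). $\Box$

\begin{corollary}
For every $\lambda>0$ and $0\le\gamma<1$,
\begin{equation}
\min_{E\in\calE_\gamma}\ \sup_{\bx,\bu}\ \limsup_{n\to\infty}(\rho_E-M)=
\min\left\{\frac{\lambda}{1+2\lambda}\log\beta,\ (1-\gamma)\log(\alpha\beta)\right\}.
\end{equation}
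\end{corollary}

\noindent
{\it Proof.} The upper bound follows from Theorem \ref{upper} and (\ref{range}).
The lower bound is Theorem \ref{lower} with $h_0=\log(\alpha\beta)$ and
$M_0=\log\alpha$. $\Box$

\medskip
Since $\kappa<1/2$, a backlog of $\sqrt n$ bits does not reduce the minimax
excess at all, and the excess vanishes only as $\gamma\to1$. On the other hand,
the loss requires polynomially long phrases. If no phrase is longer than
$\ell_{\max}$, then H\"older's inequality gives $S^*\le\ell_{\max}^\lambda S$. Thus
$M$ is achieved by $E_0$ whenever $\ell_{\max}=n^{o(1)}$.

The usual conditional LZ algorithm \cite{Ziv85}, \cite{UK03} does not attain the
minimax value. By this we mean a code that spends at least $\log|v_i|-O(1)$ bits
on the phrase length, and then sends a fixed--length index of the parent among
the earlier phrases with $u$--part $v_{\pi(i)}$. To see this, take the background
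of Theorem \ref{lower} with $h_0=\log\beta$ and $h_x=0$. At stage $\ell$, put
$$\delta'=\min\Big\{\frac{\lambda}{1+\lambda},\frac12\Big\},\qquad
m=\lceil R^{\delta'}2^{-\sqrt\ell}\rceil,\qquad
k=\Big\lceil\frac{\log R}{1+\lambda}\Big\rceil.$$
Replace the spines and teeth by the unlisted prefixes of the pairs
$([1]^\ell[0]^m\xi,[0]^{\ell+m+k})$, $\xi\in\{0,1\}^k$, in order of length. Their total
length is $O(m^2+2^km)=o(R)$, and their value of $S$ is
$O(m+2^{k(1+\lambda)})=O(R)$. Hence (\ref{convert}) still holds, and $M\to0$. Each of
the $2^k$ longest of these phrases costs at least $\log m+k-O(1)$ bits, so they
contribute at least $R^{1+\lambda\delta'-o(1)}$ to $\sum_i2^{\lambda L_i}$. The
excess of the usual algorithm on this pair is therefore at least
$\delta'\log\beta$, which is strictly larger than $\kappa\log\beta$ for every
$\lambda>0$.

\section{Extension to Stationary Ergodic Pairs}

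The sequences of Theorem \ref{lower} are synchronized with the parsing, and one
may suspect that the loss depends on this. The next theorem shows that it does
not. In its proof, the teeth are replaced by occasional stretches of a sparse
Bernoulli process.

\begin{theorem}
\label{ergodic}
Let $\lambda>0$, let $j>1+1/\lambda$ be an integer, and put
$\mu=(j-1-1/\lambda)/(j+1)$. There are a stationary ergodic pair of binary
processes, with joint entropy rate $H\ge8/9$, and integers $p_1<p_2<\cdots$, with
the following properties along $n=p_r$, $r\to\infty$. Almost surely, $h\to H$ and
$M\to\mu H$. For every $E\in\calE_{1/2}$, almost surely,
\begin{equation}
\liminf_{r\to\infty}\rho_E\ge\mu H+\frac{H}{j+1}.
\end{equation}
\end{theorem}

Since $\kappa(1-\mu)=1/(j+1)$, this is the largest excess that Theorem
\ref{upper} permits for these values of $h$ and $M$. The encoder may know the law
of the process.

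\medskip\noindent
{\it Proof.} {\it The process.} Let $\eta=\mu/9$, choose primes with
$p_{r+1}\ge2^{p_r}$, and put
$$g_r=\lfloor\eta2^{-r}p_r\rfloor,\qquad \omega_r=2^{\sqrt{\log p_r}},\qquad
m_r=\max\{2,(g_r/\omega_r)^{1/(j+1)}\}.$$
Draw independent phases $\theta_r$, uniform on $\{0,\ldots,p_r-1\}$. The
{\it windows of level $r$} are the intervals $\theta_r+kp_r+\{1,\ldots,g_r\}$,
$k\in\mathbb{Z}$. A given time is covered by some window with probability at most
$\eta$, and almost surely by finitely many. Given the phases, the pairs
$(x_t,u_t)$ are independent. At an uncovered time, $x_t=0$ and $u_t$ is a fair
bit. At a time whose highest covering level is $r$, $u_t=0$ and $x_t=1$ with
probability $1/m_r$.

The phases form an ergodic rotation, because the periods are distinct primes.
Our process is a stationary coding of the product of this rotation with an
i.i.d.\ process, and so it is stationary and ergodic. Conditioning on the phases
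shows that $H\ge1-\eta\ge8/9$. For every stationary ergodic finite--alphabet
process, $c\log c/n$ tends almost surely to the entropy rate
\cite{ZL78}, \cite[Section II.2]{Shields96}. Hence, almost surely, $h\to H$ and
\begin{equation}
\label{convert2}
\Lambda(n^{1+\lambda\theta+o(1)})\to\theta H\quad\mbox{for every constant }\theta.
\end{equation}

Let $n=p_r$ and $D=\lceil8\log n\rceil$, and drop the subscript $r$ from
$g,\omega,m$. Then $m=n^{1/(j+1)+o(1)}$ and $\prod_{r'<r}p_{r'}=n^{o(1)}$. Each
event below fails with a probability that is summable in $r$, so almost surely
all of them hold for all large $r$.

First, except with probability $(g+D)/n+\sum_{r'>r}(g_{r'}+n)/p_{r'}$, the interval
$[1,n]$ meets no window of level above $r$, and it meets exactly one window $W$ of
level $r$, which lies in $[1,n-D]$. Fix such phases.

{\it Phrases outside $W$.} An interval of length at most $D$ in $[1,n]\setminus W$
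has at most
$$\sum_{r'<r}(D/p_{r'}+1)g_{r'}\le\eta(D+\log n)$$
covered times. If its length is $D$, it therefore has at least $7\log n$
uncovered times. The probability that $\bu$ agrees on it with a given other
interval is then at most $n^{-7}$. This is seen by exposing the bits in
increasing order of time if the other interval is earlier, and in decreasing
order otherwise. So, except with probability $n^{-5}$, no such interval of
length $D$ is repeated in $[1,n]$.

A phrase without its last symbol is empty or repeats an earlier phrase, and so
does the incomplete remainder at time $n$. This has three consequences:
phrases disjoint from $W$ have length at most $D$, phrases starting before $W$
have length at most $D+1$, and all phrases meeting $W$ are completed by time
$n$.

For a phrase of given length that is disjoint from $W$, the covered positions
are determined by its starting time modulo $\prod_{r'<r}p_{r'}$, and its $x$--part
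vanishes elsewhere. There are thus at most
$n^{o(1)}2^{\eta(D+\log n)}=n^{\mu+o(1)}$ possible $x$--parts. The value of $S$
within this group is at most $n^{1+\lambda\mu+o(1)}$.

{\it Phrases inside $W$.} Call a phrase {\it inner} if it lies in $W$. Its $u$--part
is all zero, and we identify it with its $x$--part. Let $T$ be the number of ones
of $\bx$ in $W$, and let $Z=\lceil3m\ln n\rceil$. By Chebyshev's inequality,
$T=(1+o(1))\omega m^j$, except with summable probability. Except with probability
$n^{-2}$, there is no run of $Z$ zeros of $\bx$ in $W$. By listing the lengths of
the zero runs, we see that at most $jZ^j=o(T)$ inner phrases have fewer than $j$
ones, and that at most $jZ^{j-1}$ of these have any given length. Hence the
number of phrases meeting $W$ is at most
\begin{equation}
c^+=\lceil T/j\rceil+jZ^j+2=(1+o(1))T/j,
\end{equation}
which is below $\omega m^j$ for large $r$, since $j\ge2$.

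The {\it core} of an inner phrase with at least $j$ ones is its prefix ending at
the $j$--th one. Given all the symbols before a phrase that starts in $W$, the
probability that it is inner and has a prescribed core is at most $m^{-j}$. Let
$F=\lceil6\omega\rceil$. The probability that some core occurs $F$ times among the
first $\lfloor\omega m^j\rfloor$ phrases starting in $W$ is at most
$$n^j\binom{\lfloor\omega m^j\rfloor}{F}m^{-jF}\le n^j\Big(\frac{e\omega}{F}\Big)^F
\le n^j2^{-F},$$
which is summable. So we may assume that every core occurs fewer than $F$
times.

Consider an inner phrase of length $\ell$ with core $w$. Its prefixes of length
greater than $|w|+D$ are phrases that appear no later than it does. They are too
long to start before $W$, so they are inner phrases with core $w$. Therefore
$\ell-D-F<|w|\le\ell$. There are at most $Z^{j-1}$ cores of each length, and so
the number of inner phrases of length $\ell$ is at most
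$$jZ^{j-1}+(D+F)FZ^{j-1}=m^{j-1+o(1)}.$$
The value of $S$ within the inner phrases is thus at most
$m^{j+\lambda(j-1)+o(1)}=n^{1+\lambda\mu+o(1)}$. At most two phrases straddle the ends
of $W$. By (\ref{groups}) and (\ref{convert2}), $\limsup M\le\mu H$.

{\it The code lengths.} Given the phases, $\bu$, the source before $W$, and $T$, the
source in $W$ is uniform over $\binom gT\ge(g/T)^T$ words. The backlog at the end
of $W$ is $O(\sqrt n\log n)=o(T)$. By the counting argument of Theorem
\ref{lower}, except with probability $1/n$ the encoder emits at least
$$B=T\log(g/T)-O(\sqrt n\log n)=(1-o(1))T\log m$$
bits during $W$. Pad the code lengths of the phrases meeting $W$ with zeros, so as
to obtain $c^+$ numbers. By Jensen's inequality,
\begin{equation}
\sum_{i=1}^c2^{\lambda L_i}\ge c^+\big(2^{\lambda B/c^+}-1\big)=m^{j(1+\lambda)+o(1)}
=n^{1+\lambda(\mu+1/(j+1))+o(1)}.
\end{equation}
The bound on $\rho_E$ follows from (\ref{convert2}). Finally, apply this bound to
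$E_0$ and compare it with Theorem \ref{upper}. This gives $\liminf M\ge\mu H$, and
so $M\to\mu H$. $\Box$

\section{Summary and Conclusion}

With side information, the boundaries of the incremental parsing have a
first--order cost under the V--V empirical CGF. For encoders with logarithmic
backlog, the best guarantee in terms of the measure $M$ of \cite{Merhav16} and the
joint LZ complexity $h$ is
$$\frac{(1+\lambda)M+\lambda h}{1+2\lambda}.$$
A backlog of $O(n^\gamma\log n)$ bits improves this to $M+(1-\gamma)h$ when the
latter is smaller, and no further. For every $\lambda>0$, some stationary ergodic
pairs suffer the full logarithmic--backlog loss along a subsequence of lengths.
Replacing classes of equal side--information phrases by chains gives a measure
$K$ that is a lower bound for strongly IL FS encoders, and that a single
sequential algorithm achieves for every pair and every $\lambda>0$.

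\end{document}
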